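# The Optimality of Stochastic Approximation for High-Dimensional Maximum-Norm Contractions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how many noisy evaluations of single components are needed to find the fixed point of a maximum-norm contraction on $\mathbb R^n$. Let $\beta$ be the contraction factor and let $H=1/(1-\beta)$. Suppose that the noise is sub-Gaussian with parameter $\sigma$ and that the fixed point has norm at most $D$. For an accuracy $\epsilon\le D/6$, the answer is $n\min\{n,H\}(1+H^2\sigma^2/\epsilon^2)$, up to one logarithmic factor. The lower bound applies to every algorithm, even for monotone mappings and independent Gaussian noise. If $n\ge H^2$ and $\epsilon$ is small, the answer is $nH^3\sigma^2\ln(2n)/\epsilon^2$ up to an absolute constant, and the classical stochastic approximation recursion attains it. For nonexpansive mappings, a residual of $\epsilon$ takes $n\min\{n,D/\epsilon\}(1+\sigma^2/\epsilon^2)$ evaluations, up to logarithmic factors.

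## 1 Introduction

This paper asks whether any method can improve on the recursion

$$x_i:=x_i+\alpha\,(F_i(x)-x_i+w_i)$$

for solving the equation $F(x)=x$ in $\mathbb R^n$ from noisy values of the components of $F$. Tsitsiklis [T] proved that this recursion converges, under very weak conditions on the order of the updates, when $F$ is a maximum-norm contraction. He also treated monotone nonexpansive mappings with a unique fixed point, provided that the iterates stay bounded. The convergence of Q-learning is a special case.

At the end of [T], it is pointed out that Q-learning uses each observation only once, and it is asked whether a method that retains its observations is provably faster. For discounted Markov decision problems with observed transitions, this is now understood: estimating the model beats Q-learning with the usual stepsizes [AMK, LCCWC]. We address the question in the general model in which the convergence theorems of [T] are stated.

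Let $\beta$ be the contraction factor, $H=1/(1-\beta)$ the horizon, and $\sigma$ the noise level. The recursion reaches a small error $\epsilon$ after about $H^3\sigma^2/\epsilon^2$ updates of each component [W, CMSS, QW]. There are good reasons to suspect that one factor of $H$ is wasted. For a smooth mapping, averaging the iterates replaces $H^3$ by $H^2$ asymptotically [PJ]. Variance reduction gives a similar gain when a random sample can be evaluated at several points [MKWBJ]. Furthermore, the statistical lower bounds that we know of for arbitrary algorithms use affine mappings and are quadratic in $H$; see, for example, [S].

We show that the third factor of $H$ is necessary. Suppose that $n\ge H^2$, that the noise is Gaussian, and that $\epsilon$ is small. Then no algorithm improves on the worst-case sample size of the recursion by more than an absolute constant, whatever its memory, computing power, or choice of experiments. This remains true for monotone mappings. It is also not a transient effect: for each algorithm, a generic monotone contraction exhibits the slow rate at arbitrarily large sample sizes. For general $n$, we show that the third factor is $\min\{n,H\}$, up to a logarithm.

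We also treat nonexpansive mappings, where the goal is a residual of at most $\epsilon$. Bravo and Contreras [BC] obtain an upper bound of order $\epsilon^{-5}$ in finite-dimensional normed spaces. They also give a lower bound of order $\epsilon^{-3}$ for algorithms confined to the linear span of their observations. For the maximum norm in high dimension, we prove that $\epsilon^{-3}$ is necessary for all algorithms, and that it is sufficient up to logarithms.

The lower bounds combine two devices. First, the components are divided into hidden layers, and a layer responds only at points that single out all earlier layers. Second, the mapping is truncated so that every response has size $O(\epsilon/H)$, without moving the fixed point. Each layer must therefore be recovered in turn from a very weak signal.

Several ingredients have precedents. Hidden chains and partitions are standard in oracle complexity [NY, BS], and chains were combined with noise in [ACD]. Truncation was used in [JKSW] to design an algorithm, whereas we use it to hide information. The logarithmic cost of recovering many noisy bits goes back to [FRPU]. For noiseless maximum-norm problems, upper bounds appear in [CLY] and lower bounds in [O].

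Section 2 describes the model and states the main results. Section 3 analyzes a search problem on which the lower bounds rest. Sections 4, 5, and 6 prove the results of Section 2. Section 7 derives the optimality of the recursion, and Section 8 lists some open problems.

## 2 Model and Assumptions

Throughout, $\|\cdot\|$ is the maximum norm. The letters $c$ and $C$ denote positive absolute constants, which we do not optimize. A mapping $F$ is *monotone* if $x\le y$ implies $F(x)\le F(y)$, with inequalities read componentwise.

An algorithm learns about an unknown mapping $F:\mathbb R^n\to\mathbb R^n$ by making queries. Its $t$th query consists of an index $i(t)$ and a point $q(t)\in\mathbb R^n$, and the answer is

$$F_{i(t)}(q(t))+w(t).$$

Each query is an arbitrary measurable function of a random seed and of the earlier answers. So is the final estimate $\hat x$. The algorithm may know every parameter that appears in the theorems.

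This model includes the asynchronous algorithms of [T], with outdated information and experience-driven schedules. Evaluating all of $F$ at one point counts as $n$ queries. Thus, our lower bounds, divided by $n$, also apply to such evaluations.

Let $\mathcal F(t)$ be the history just before the $t$th answer, and fix $\sigma>0$. The upper bounds use the first of the following assumptions. The lower bounds use the second, which is a special case.

**Assumption 1** *For every $t$ and every real $\lambda$, we have $E[e^{\lambda w(t)}\mid\mathcal F(t)]\le e^{\lambda^2\sigma^2/2}$.*

**Assumption 2** *Each $w(t)$ is independent of $\mathcal F(t)$ and is normal with mean zero and variance $\sigma^2$.*

We consider two alternative assumptions on the mapping.

**Assumption 3** *For a given $\beta\in[0,1)$, we have $\|F(x)-F(y)\|\le\beta\|x-y\|$ for all $x,y$.*

In this case, $x^*$ denotes the fixed point of $F$, and we let

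$$H=\frac1{1-\beta},\qquad L=\min\{n,H\}.$$

**Assumption 4** *We have $\|F(x)-F(y)\|\le\|x-y\|$ for all $x,y$, and $F$ has a fixed point $x^*$.*

Our main result is the following lower bound. It holds in a small neighborhood of any given contraction.

**Theorem 1** *Let Assumption 2 hold, let $F^0$ satisfy Assumption 3, and let $\epsilon>0$. Consider any algorithm that makes*

$$N\le c\,nL\left(1+\frac{H^2\sigma^2}{\epsilon^2}\ln\frac{en}{L}\right)\tag{1}$$

*queries. Then there is a mapping $F$ satisfying Assumption 3, with the same $\beta$, such that:*

*a) $\sup_x\|F(x)-F^0(x)\|\le12\epsilon$, and the fixed points of $F$ and $F^0$ are within $6\epsilon$ of each other;*

*b) $F$ is monotone if $F^0$ is monotone;*

*c) when the algorithm is applied to $F$, we have $\Pr(\|\hat x-x^*\|>\epsilon)>1/3$.*

Taking $F^0=0$ gives a lower bound for monotone contractions with $\|x^*\|\le D$, whenever $\epsilon\le D/6$. The next result matches it within a factor $C\ln(nHD/\epsilon)$. Part (a) is essentially known [W, CMSS]. We include its short proof because we need the exact logarithmic factor.

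**Theorem 2** *Let Assumptions 1 and 3 hold, with $\|x^*\|\le D$, and let $0<\epsilon\le D/6$. An estimate with $\Pr(\|\hat x-x^*\|\le\epsilon)\ge2/3$ is obtained:*

*a) by the stochastic approximation recursion with deterministic stepsizes, using at most*

$$C\,nH\left(\ln\frac D\epsilon+\frac{H^2\sigma^2}{\epsilon^2}\ln(2n)\right)\ \text{queries};$$

*b) by another algorithm, using at most*

$$C\,n^2\left(1+\frac{H^2\sigma^2}{\epsilon^2}\right)\ln\frac{HD}{\epsilon}\ \text{queries}.$$

For nonexpansive mappings, we measure the error by the residual.

**Theorem 3** *Let $0<\epsilon\le D/6$ and $L'=\min\{n,D/\epsilon\}$.*

*a) Let Assumption 2 hold, and consider any algorithm that makes at most*

$$c\,nL'\left(1+\frac{\sigma^2}{\epsilon^2}\ln\frac{en}{L'}\right)$$

*queries. Then there is a monotone $F$ satisfying Assumption 4, with a unique fixed point and $\|x^*\|\le D$, for which $\Pr(\|F(\hat x)-\hat x\|>\epsilon)>1/3$.*

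*b) There is an algorithm that makes at most*

$$C\,nL'\left(1+\frac{\sigma^2}{\epsilon^2}\right)\ln(2n)\,\ln^5\frac D\epsilon$$

*queries and achieves $\Pr(\|F(\hat x)-\hat x\|\le\epsilon)\ge2/3$ whenever Assumptions 1 and 4 hold with $\|x^*\|\le D$.*

## 3 Preliminaries

In this section, we analyze a search problem under Assumption 2. Fix a positive integer $K$ and a scalar $\delta>0$. Let

$$p=\frac1{8K},\qquad b=pn,\qquad s=\frac{\sigma^2}{\delta^2},$$

and assume that $b\ge10^6$.

Each index $i$ independently receives a random label $\theta_i$. The label takes each of the values $1,\dots,K$ with probability $p$, and equals $\infty$ otherwise. Let $A_k=\{i\mid\theta_i\le k\}$, so that $A_0$ is empty. Hoeffding's inequality gives

$$\Pr(|A_K|>n/4)\le e^{-n/32}.\tag{2}$$

We call a family of mappings $\{F^\theta\}$ *layered*, with signal $\delta$, if

$$F_i^\theta(x)=\begin{cases}G_i(x)+a(i,x,A_{\theta_i-1}),&\theta_i\le K,\\ G_i(x),&\theta_i=\infty.\end{cases}\tag{3}$$

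Here $G$, $a$, and a set-valued function $S$ are measurable functions that do not depend on $\theta$ and satisfy

$$0\le a(i,x,A)\le\delta,\qquad |S(x)|\le n/2,\qquad a(i,x,A)=0\ \text{ unless }A\subset S(x).\tag{4}$$

Thus, a query point nominates at most half of the indices. A layer can respond only if all earlier layers have been nominated.

**Lemma 1** *Suppose that an algorithm makes $N\le nK(1+s\ln b)/5000$ queries to a random member $F^\theta$ of a layered family. Then $\Pr(A_K\subset S(\hat x))\le0.06$.*

The rest of the section proves this lemma. Let $\bar s=\max\{1,s\}$ and

$$\nu=\left\lfloor\frac{s\ln b}{32}\right\rfloor,\qquad M=\left\lfloor\frac{n(\nu+1)}{16}\right\rfloor,\qquad m=1+\left\lfloor\frac{10^{-4}\bar s}{p}\right\rfloor.$$

We have $\bar s/3\le\nu+1\le\bar s\ln b$ and $\nu+1\ge(1+s\ln b)/33$. Since $M\ge n(\nu+1)/32$, it follows that

$$m\le M/2,\qquad M/m\le625\,b\ln b,\qquad N\le KM/4.\tag{5}$$

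We extend the algorithm by $m$ additional queries at the point $\hat x$. A query at $x$ is called *$k$-open* if $A_k\subset S(x)$. Let $\tau_k$ be the time of the $m$th $k$-open query, with $\tau_k=\infty$ if there is none. A $k$-open query is also $(k-1)$-open, so

$$m=\tau_0\le\tau_1\le\cdots\le\tau_K.$$

Let $F^{\theta,k}$ be the mapping obtained by replacing all labels larger than $k$ with $\infty$. Let $P_k$ be the joint law of $\theta$ and of a run of the algorithm on $F^{\theta,k}$. The true law is $P_K$.

Finally, let $\mathcal R_k$ be the record consisting of $\theta$, the seed, and the answers received strictly before time $\tau_k$. It determines the queries up to and including time $\tau_k$. We first show that the layers beyond $k$ have almost no effect on this record.

**Lemma 2** *The laws of $\mathcal R_k$ under $P_k$ and $P_K$ are within total variation distance $0.02$.*

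**Proof:** We condition on $A_1,\dots,A_k$ and suppose that $|A_k|\le n/4$. The remaining labels are independent, and each takes each of the values $k+1,\dots,K$ with probability

$$p'=\frac p{1-kp}\in[p,\,8p/7].$$

Under $P_k$, these labels are independent of the run and of $\tau_k$.

Call a query $(i,x)$ a *hit* if $F_i^\theta(x)\ne F_i^{\theta,k}(x)$. This requires that $\theta_i=k+r$ for some $r\ge1$, and that $A_{k+r-1}\subset S(x)$. In particular, a hit is $k$-open.

At least $n/4-1\ge n/5$ indices lie outside $A_k\cup S(x)\cup\{i\}$. For a hit, none of them can have a label among $k+1,\dots,k+r-1$. Hence, under $P_k$ and conditionally on the run, a given query is a hit with probability at most

$$p'\sum_{r\ge1}e^{-(r-1)b/5}\le2p.$$

Let $Z$ be the number of hits before time $\tau_k$. At most $m-1$ queries before that time are $k$-open, so

$$E_k[Z]\le2p(m-1)\le2\cdot10^{-4}\,\bar s.$$

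If $s\le1$, we couple the two runs by giving them the same labels, seed, and noise. They agree until the first hit is answered. The total variation distance is therefore at most $E_k[Z]<0.01$.

If $s>1$, we use the chain rule for relative entropy. A hit contributes at most $\delta^2/(2\sigma^2)=1/(2s)$, and other queries contribute nothing. The relative entropy of the record under $P_k$, with respect to its law under $P_K$, is thus at most $E_k[Z]/(2s)\le10^{-4}$. Pinsker's inequality again bounds the distance by $0.01$.

We remove the conditioning using Eq. (2). **q.e.d.**

We next show that $M$ queries are too few to locate one whole layer.

**Lemma 3** *Fix $k\ge1$ and $j\le M$, and condition on $A_1,\dots,A_{k-1}$, with $|A_{k-1}|\le n/4$. Under $P_k$, the probability that the $j$th $(k-1)$-open query exists and is $k$-open is at most $2e^{-\sqrt b/32}$.*

**Proof:** Let $U$ be the complement of $A_{k-1}$. For $i\in U$, let $\xi_i$ be the indicator of the event $\theta_i=k$. These are independent Bernoulli variables with mean at least $p$.

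We stop the run when the $j$th $(k-1)$-open query has been selected, before it is answered. If there is no such query, we stop at the end of the run. This stopping rule depends only on the seed and the answers.

Under $P_k$, the answer to a query at an index outside $U$ does not involve $\xi$. A query at $i\in U$ at time $t$ has the answer

$$G_i(q(t))+\xi_ia_t+w(t),\qquad a_t=a(i,q(t),A_{k-1}).$$

The amplitude $a_t$ is determined before the answer, and it vanishes unless the query is $(k-1)$-open.

The likelihood therefore factors over $i$. Given the seed and the answers up to the stopping time, the variables $\xi_i$ remain independent. The odds in favor of $\xi_i=1$ are at least $p\Lambda_i$, where the likelihood ratio $\Lambda_i$ satisfies

$$\ln\Lambda_i=\sum_t\frac{a_t(\xi_ia_t+w(t))-a_t^2/2}{\sigma^2}\ \ge\ \sum_t\frac{a_tw(t)}{\sigma^2}-\sum_t\frac{a_t^2}{2\sigma^2}.\tag{6}$$

The sums range over the answered $(k-1)$-open queries at index $i$.

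Call $i$ *heavy* if these sums have more than $\nu$ terms. There are at most $M/(\nu+1)\le n/16$ heavy indices. Let $Y_i$ be the sum of $a_tw(t)/\sigma^2$ over the first $\nu$ terms, or over all terms if there are fewer.

For a fixed set $J\subset U$, the sum $\sum_{i\in J}Y_i$ is the final value of a martingale with conditionally normal increments. Its total conditional variance is at most $|J|\nu/s\le|J|(\ln b)/32$. The exponential martingale inequality gives

$$\Pr\Big(\sum_{i\in J}Y_i\le-|J|\sqrt{\ln b}\Big)\le e^{-16|J|}.$$

We sum this over all $J$ with $|J|\ge n/8$. With probability at least $1-2^ne^{-2n}\ge1-e^{-n}$, fewer than $n/8$ indices have $Y_i\le-\sqrt{\ln b}$.

For an index that is not heavy and has $Y_i>-\sqrt{\ln b}$, Eq. (6) gives

$$\ln\Lambda_i\ge-\sqrt{\ln b}-\frac{\ln b}{64}\ge-\frac{\ln b}2.$$

Let $\Gamma$ be the event that $\Lambda_i\ge b^{-1/2}$ for all but at most $3n/16$ indices in $U$. This event is determined by the seed and the answers, and its probability is at least $1-e^{-n}$.

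Suppose that $\Gamma$ occurs and that the run has stopped with a query at $x$. The set $U\setminus S(x)$ has at least $n/4$ elements. At least $n/16$ of them have odds at least $p/\sqrt b$. The query is $k$-open only if $\xi_i=0$ for all of these indices, which has conditional probability at most

$$(1+p/\sqrt b)^{-n/16}\le e^{-\sqrt b/32}.$$

Adding $e^{-n}$ for the complement of $\Gamma$ proves the claim. **q.e.d.**

**Proof of Lemma 1:** For $k=1,\dots,K$, let $B_k$ be the event that $\tau_k<\infty$ and $\tau_k-\tau_{k-1}\le M-m$. On this event, at least $m$ of the first $M$ queries that are $(k-1)$-open are also $k$-open. Lemma 3, Markov's inequality, and Eqs. (2) and (5) give

$$P_k(B_k)\le e^{-n/32}+1250\,b\ln b\;e^{-\sqrt b/32}\le0.01,$$

because $b\ge10^6$. The event $B_k$ is determined by $\mathcal R_k$, so Lemma 2 yields $P_K(B_k)\le0.03$. By Markov's inequality, the probability under $P_K$ that at least $K/2$ of these events occur is at most $0.06$.

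Suppose now that $A_K\subset S(\hat x)$. The added queries are then $K$-open, so $\tau_K\le N+m$ and

$$\sum_{k=1}^K(\tau_k-\tau_{k-1})\le N\le KM/4.$$

Since $M-m\ge M/2$, at most $K/2$ of the terms exceed $M-m$. Hence at least $K/2$ of the events $B_k$ occur. **q.e.d.**

## 4 Proof of Theorem 1

We begin with a construction that will also be used in Section 6. Let $\mu(x)$ be the $(\lfloor n/2\rfloor+1)$st largest component of $x$, and let

$$S(x)=\{j\mid x_j>\mu(x)\}.$$

Then $|S(x)|\le n/2$. Given a nondecreasing scalar function $h$ and a scalar $R>0$, define

$$\Phi_i^\theta(x)=\begin{cases}\max\Big\{h(\mu(x)),\ \min\big\{R,\ \min_{j\in A_{\theta_i-1}}h(x_j)\big\}\Big\},&\theta_i\le K,\\ h(\mu(x)),&\theta_i=\infty.\end{cases}\tag{7}$$

A minimum over the empty set is $+\infty$. If $A_{\theta_i-1}\not\subset S(x)$, then some $j\in A_{\theta_i-1}$ has $x_j\le\mu(x)$, and the two cases of Eq. (7) give the same value.

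Suppose that $\varphi_{i,x}$ is a nondecreasing scalar function, independent of $\theta$, whose range lies in an interval of length $\delta$. By the preceding observation,

$$F_i^\theta(x)=\varphi_{i,x}\big(\Phi_i^\theta(x)\big)\tag{8}$$

is a layered family with signal $\delta$, with $G_i(x)=\varphi_{i,x}(h(\mu(x)))$.

We now turn to Theorem 1. By translating the origin, we may assume that $F^0(0)=0$. Write $[y]_l^u=\max\{l,\min\{y,u\}\}$. We choose

$$R=6\epsilon,\qquad\delta=R/H,\qquad h(y)=\beta y,$$

and

$$\varphi_{i,x}(y)=\Big[\,[y]_{\beta x_i}^{\beta x_i+\delta}\,\Big]_{F_i^0(x)-2R}^{F_i^0(x)+2R}.\tag{9}$$

The inner truncation has a range of length $\delta$, and the outer one does not enlarge it.

The function $\mu$ is a maximum of minima of components. Hence each $F_i^\theta$ is formed by taking maxima and minima of $\beta$-Lipschitz functions, and $F^\theta$ satisfies Assumption 3. For the same reason, $F^\theta$ is monotone if $F^0$ is. The outer truncation ensures that $\|F^\theta(x)-F^0(x)\|\le12\epsilon$ for all $x$.

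For $z\in[0,R]^n$, we have $\beta z_i\le z_i\le\beta z_i+\delta$ and $|z_i-F_i^0(z)|\le2R$. Therefore,

$$\varphi_{i,z}(z_i)=z_i,\qquad z\in[0,R]^n.\tag{10}$$

Suppose first that $n\ge n_0=8\cdot10^6$, and let $K=\lfloor\min\{H,n/n_0\}\rfloor$. Then $K\ge1$ and $b\ge10^6$.

**Lemma 4** *Suppose that $|A_K|\le n/4$. Then the fixed point $x^*$ of $F^\theta$ lies in $[0,R]^n$, and $\|x-x^*\|\le\epsilon$ implies $A_K\subset S(x)$.*

**Proof:** Let $z_i=0$ for $i\notin A_K$. For $i\in A_K$, define, in order of increasing label,

$$z_i=\min\Big\{R,\ \min_{j\in A_{\theta_i-1}}\beta z_j\Big\}.$$

By induction, $\beta^{\theta_i-1}R\le z_i\le R$. Since $\mu(z)=0$, we have $\Phi^\theta(z)=z$, and Eq. (10) gives $x^*=z$.

Because $K\le H$, we have $\beta^{K-1}\ge1/e$. Thus $x_i^*\ge6\epsilon/e>2\epsilon$ for $i\in A_K$. If $\|x-x^*\|\le\epsilon$, the components of $x$ that exceed $\epsilon$ are exactly those in $A_K$. Hence $\mu(x)\le\epsilon$ and $A_K\subset S(x)$. **q.e.d.**

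We have $K\ge L/(2n_0)$ and $s=H^2\sigma^2/(36\epsilon^2)$. Also, $en/L\le8eb\le b^2$, so that $\ln b\ge\frac12\ln(en/L)$. If $c$ is small enough, Eq. (1) therefore implies the hypothesis of Lemma 1.

By Lemmas 1 and 4, the probability that both $|A_K|\le n/4$ and $\|\hat x-x^*\|\le\epsilon$ is at most $0.06$. By Eq. (2), there is some $\theta$ with $|A_K|\le n/4$ for which the algorithm succeeds with probability at most $0.1$. This $F^\theta$ has all the required properties.

If $n<n_0$, two mappings suffice. In Eq. (8), replace $\Phi_i^\theta$ by the constant $0$ for all $i$, or by the constant $R$ for all $i$. By Eq. (10), the resulting mappings have the fixed points $0$ and $(R,\dots,R)$. Their components differ by at most $\delta$ everywhere.

For small enough $c$, Eq. (1) implies $N\le(1+s)/50$. Then either $N=0$ or $N\le s/25$. The relative entropy between the two runs is at most $N/(2s)\le1/50$, so their total variation distance is at most $0.1$. No estimate is within $\epsilon$ of both fixed points. One of the two success probabilities is therefore at most $0.55$, which completes the proof.

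## 5 Proof of Theorem 2

**Part (a).** In this part, $t$ counts sweeps of $n$ queries each, and $w(t)$ is the vector of noise terms in a sweep. Consider the recursion

$$x(t+1)=x(t)+\alpha(t)\big(F(x(t))-x(t)+w(t)\big),\qquad\alpha(t)=\frac H{H+t}.\tag{11}$$

Let $\rho=\sigma\sqrt{2\ln(2n)}$.

**Lemma 5** *For every $t\ge1$,*

$$E\|x(t)-x^*\|\le\frac Ht\,E\|x(0)-x^*\|+\frac{3\rho H^{3/2}}{\sqrt t}.$$

**Proof:** As in [T], let $W(0)=0$ and $W(t+1)=(1-\alpha(t))W(t)+\alpha(t)w(t)$. Each $W_i(t)$ is sub-Gaussian with variance parameter $\sigma^2v(t)$, where $v(0)=0$ and

$$v(t+1)=(1-\alpha(t))^2v(t)+\alpha(t)^2.$$

Since $(1-\alpha(t))\alpha(t-1)\le\alpha(t)$, induction gives $v(t)\le\alpha(t-1)\le H/t$. The sub-Gaussian maximal inequality yields $E\|W(t)\|\le\rho\sqrt{H/t}$.

Let $y(t)=x(t)-x^*-W(t)$. Then

$$y(t+1)=(1-\alpha(t))y(t)+\alpha(t)(F(x(t))-x^*).$$

Using $\|F(x(t))-x^*\|\le\beta\|y(t)\|+\|W(t)\|$, we obtain

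$$(H+t)\|y(t+1)\|\le(H+t-1)\|y(t)\|+H\|W(t)\|.$$

Summing and taking expectations gives

$$t\,E\|y(t)\|\le H\,E\|y(0)\|+2\rho H^{3/2}\sqrt t.$$

The result follows by dividing by $t$ and adding the bound on $E\|W(t)\|$. **q.e.d.**

Starting from the origin, we first perform $\lceil H\ln(6D/\epsilon)\rceil$ sweeps with stepsize 1. Each such sweep multiplies the expected error by at most $\beta$ and adds at most $\rho$. The expected error is then at most $\epsilon/6+H\rho$.

We continue with Eq. (11) for $t=\lceil\max\{H,\,576\rho^2H^3/\epsilon^2\}\rceil$ sweeps. By Lemma 5, the expected error becomes at most

$$\epsilon/6+4\rho H^{3/2}/\sqrt t\le\epsilon/3.$$

Markov's inequality proves part (a).

**Part (b).** We combine balanced queries, as in [CLY], with the reweighting used in noisy binary search [EKS].

Let $\delta=\epsilon/H$ and $\eta=\delta/40$. Let $\mathcal Z$ be a grid that contains a point within $\eta$ of every point of $[-D,D]^n$, with $\ln|\mathcal Z|\le Cn\ln(HD/\epsilon)$. The algorithm maintains a probability distribution $\pi$ on $\mathcal Z$, initially uniform. It performs $J=\lceil200\ln|\mathcal Z|\rceil$ rounds.

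In each round, it chooses a point $q$ that minimizes $\sum_z\pi(z)\|z-q\|$. The subgradient optimality condition provides vectors $g_z$ such that

$$\|g_z\|_1\le1,\qquad g_z\cdot(z-q)=\|z-q\|,\qquad\sum_z\pi(z)g_z=0.\tag{12}$$

The algorithm averages $\lceil400\sigma^2/\delta^2\rceil$ queries of each component at $q$ to estimate $F(q)-q$. It truncates each component of this estimate to $[-\delta,\delta]$, obtaining a vector $y$. It then multiplies each $\pi(z)$ by $e^{\lambda g_z\cdot y}$ and normalizes, where

$$\lambda=\delta^{-1}\sqrt{2\ln|\mathcal Z|/J}.$$

The output is the point $q$ of a uniformly chosen round.

By Eq. (12) and Hoeffding's lemma, each normalizing constant is at most $e^{\lambda^2\delta^2/2}$. The final weight of any $z$ is at most 1, so

$$\frac1J\sum_{\text{rounds}}g_z\cdot y\le\frac{\ln|\mathcal Z|}{\lambda J}+\frac{\lambda\delta^2}2\le\frac\delta{10}.\tag{13}$$

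Fix $z\in\mathcal Z$ within $\eta$ of $x^*$. In a given round, let $r$ be the componentwise truncation of the exact vector $F(q)-q$ to $[-\delta,\delta]$, and let $d=\min\{\delta,\|q-x^*\|/H\}$. As in [JKSW], we have

$$\|q+r-x^*\|\le\|q-x^*\|-d.\tag{14}$$

Indeed, if component $i$ is not truncated, then $|q_i+r_i-x_i^*|\le\beta\|q-x^*\|$. If it is truncated to $\delta$, then

$$-\|q-x^*\|+\delta\le q_i+r_i-x_i^*\le F_i(q)-x_i^*\le\beta\|q-x^*\|.$$

The remaining case is symmetrical.

Equations (12) and (14) give

$$g_z\cdot r\ge\|z-q\|-\|z-q-r\|\ge d-2\eta.$$

Conditionally on the earlier rounds, we have $E|y_i-r_i|\le\delta/20$ for every $i$. Thus $E[g_z\cdot y]\ge E[d]-\delta/10$. By Eq. (13), the expected value of $d$ in a uniformly chosen round is at most $\delta/5$.

With probability at least $4/5$, we therefore have $d<\delta$, which means that $\|q-x^*\|<\epsilon$. The number of queries is $nJ\lceil400\sigma^2/\delta^2\rceil$, as required.

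## 6 Proof of Theorem 3

**Part (a).** We use Eqs. (7) and (8) with

$$R=D,\qquad h(y)=\max\{y-2\epsilon,0\},\qquad\varphi_{i,x}(y)=[y]_{x_i-2\epsilon}^{x_i+2\epsilon}.$$

This is a layered family with signal $\delta=4\epsilon$. Its members are monotone and nonexpansive. Suppose that $n\ge n_0$, and let $K=\lfloor\min\{D/(3\epsilon),n/n_0\}\rfloor$.

**Lemma 6** *Suppose that $|A_K|\le n/4$. Then $F^\theta$ has a unique fixed point, which lies in $[0,D]^n$. Furthermore, $\|F^\theta(x)-x\|\le\epsilon$ implies $A_K\subset S(x)$.*

**Proof:** The mappings $F^\theta$ and $\Phi^\theta$ have the same fixed points. At a fixed point, at least $3n/4$ components equal $h(\mu(x))$. Hence $\mu(x)=h(\mu(x))$, which forces $\mu(x)=0$. Equation (7) then determines the components in order of increasing label. The resulting vector lies in $[0,D]^n$ and is a fixed point.

Suppose now that $\|F^\theta(x)-x\|\le\epsilon$. The truncation is inactive, so $\|\Phi^\theta(x)-x\|\le\epsilon$. All components outside $A_K$ are at most $h(\mu(x))+\epsilon$. Hence $\mu(x)\le h(\mu(x))+\epsilon$, which implies $\mu(x)\le\epsilon$.

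By Eq. (7) and induction on $k$,

$$x_i\ge D-3\epsilon k+2\epsilon,\qquad i\in A_k.$$

Since $K\le D/(3\epsilon)$, every component in $A_K$ is at least $2\epsilon$, and so exceeds $\mu(x)$. **q.e.d.**

We now apply Lemma 1 exactly as in Section 4, with $s=\sigma^2/(16\epsilon^2)$ and with $L'$ in place of $L$.

For $n<n_0$, we again replace $\Phi_i^\theta$ by the constants $0$ and $R$. A point with residual at most $\epsilon$ must then be within $\epsilon$ of the corresponding fixed point, and the two-point argument of Section 4 applies.

**Part (b).** We reduce the problem to a sequence of contractions, adapting the recursive regularization of [A]. Let $J=\lceil\log_2(4D/\epsilon)\rceil$ and

$$D_j=2^{-j}D,\qquad\lambda_j=\frac\epsilon{6JD_{j-1}},\qquad\kappa_j=\sum_{l=1}^j\lambda_l.$$

Set $y_0=0$, $z_0=x^*$, and $G^0=F$. Having found $y_0,\dots,y_{j-1}$, we define

$$G^j(x)=\frac{F(x)+\sum_{l=1}^j\lambda_ly_{l-1}}{1+\kappa_j}.$$

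This is a contraction with horizon

$$H_j=1+1/\kappa_j\le20JD_j/\epsilon,$$

where we have used $D_j\ge\epsilon/8$. A query to $F$ provides a query to $G^j$ that satisfies Assumption 1. Let $z_j$ be the fixed point of $G^j$. Stage $j$ seeks a point $y_j$ with $\|y_j-z_j\|\le D_j$.

Suppose that $\|y_{j-1}-z_{j-1}\|\le D_{j-1}$, as is true for $j=1$. We can write $G^j=(1-\gamma)G^{j-1}+\gamma y_{j-1}$ with $\gamma\in(0,1)$. Since $G^{j-1}$ is nonexpansive,

$$\|z_j-z_{j-1}\|\le(1-\gamma)\|z_j-z_{j-1}\|+\gamma D_{j-1}.$$

Thus,

$$\|z_j-z_{j-1}\|\le D_{j-1},\qquad\|z_j-y_{j-1}\|\le4D_j.\tag{15}$$

We may therefore apply Theorem 2 to $G^j$, with the origin at $y_{j-1}$, radius $6D_j$, and accuracy $D_j$. We repeat it $O(\ln(2J))$ times and let $y_j$ be the componentwise median of the outputs. Each run succeeds with conditional probability at least $2/3$. By Azuma's inequality, a majority succeed with probability at least $1-1/(3J)$, and then $\|y_j-z_j\|\le D_j$.

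With probability at least $2/3$, all stages succeed. In that case, summing the first inequality of Eq. (15) gives $\|z_J-y_{l-1}\|\le3D_{l-1}$ for every $l$. The fixed point equation for $G^J$ yields

$$\|F(z_J)-z_J\|=\Big\|\sum_{l=1}^J\lambda_l(z_J-y_{l-1})\Big\|\le\frac\epsilon2.$$

Consequently, $\|F(y_J)-y_J\|\le\epsilon/2+2D_J\le\epsilon$.

It remains to count the queries. We have $H_j/D_j\le20J/\epsilon$, $\sum_jH_j\le20JD/\epsilon$, and $\ln(6H_j)\le CJ$. With one run per stage, parts (a) and (b) of Theorem 2 give total costs of at most

$$Cn\,\frac D\epsilon\,J^3\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\ln(2n)\qquad\text{and}\qquad Cn^2J^4\Big(1+\frac{\sigma^2}{\epsilon^2}\Big),$$

respectively. We use the cheaper method and multiply by the number of repetitions. This proves part (b).

## 7 The Optimality of Stochastic Approximation

We now compare the recursion with the best possible algorithm. Let $N^*$ be the smallest number of queries with which some algorithm achieves $\Pr(\|\hat x-x^*\|\le\epsilon)\ge2/3$, under Assumption 2, for every $F$ that satisfies Assumption 3 and $\|x^*\|\le D$.

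A worst-case bound allows the mapping to change with $\epsilon$. It therefore leaves open the possibility that some algorithm is eventually faster on each fixed mapping. To address this, let $\mathcal M$ be the set of monotone mappings that satisfy Assumption 3 for a given $\beta$, with the metric

$$\min\Big\{1,\ \sup_x\|F(x)-F'(x)\|\Big\}.$$

This space is complete. We call a property *generic* if it holds on a countable intersection of dense open subsets of $\mathcal M$. By Baire's theorem, such an intersection is dense.

**Theorem 4** *Let Assumption 2 hold, and suppose that $n\ge H^2$.*

*a) If $\epsilon\le D/6$ and $\epsilon^2\ln(D/\epsilon)\le H^2\sigma^2$, then*

$$c\,\frac{nH^3\sigma^2\ln(2n)}{\epsilon^2}\le N^*\le C\,\frac{nH^3\sigma^2\ln(2n)}{\epsilon^2}.$$

*The recursion attains the upper bound. The lower bound remains valid if only monotone mappings are allowed.*

*b) For an algorithm that produces an estimate $\hat x(N)$ after each number $N$ of queries, let*

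$$\Psi(F)=\limsup_{N\to\infty}\frac{\sqrt N\,E\|\hat x(N)-x^*\|}{\sigma\sqrt{nH^3\ln(2n)}}.$$

*For the recursion (11), started at any fixed vector, we have $\Psi(F)\le3\sqrt2$ for every $F\in\mathcal M$. For every algorithm, we have $\Psi(F)\ge c$ for generic $F\in\mathcal M$.*

**Proof:** When $n\ge H^2$, we have $L=H$ and $\ln(en/L)\ge\frac12\ln(2n)$. Part (a) follows from Theorem 1, with $F^0=0$, and Theorem 2(a). The upper bound in part (b) is Lemma 5 with $t=\lfloor N/n\rfloor$.

For the lower bound in part (b), let

$$\epsilon_N=c_1\sigma\sqrt{nH^3\ln(2n)/N},$$

where the absolute constant $c_1$ is small enough for Eq. (1) to hold with $\epsilon=\epsilon_N$. Let $\mathcal U_N$ be the set of $F\in\mathcal M$ for which

$$\Pr(\|\hat x(N)-x^*\|>\epsilon_N)>1/3.$$

This set is open. Indeed, if $F\in\mathcal U_N$, the inequality remains true when both $\epsilon_N$ and $1/3$ are slightly increased. A uniform change of size $r$ in $F$ moves the fixed point by at most $Hr$. By Pinsker's inequality, it changes the law of the run up to $N$ queries by at most $r\sqrt N/(2\sigma)$ in total variation. Both effects vanish as $r\to0$.

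By Theorem 1, every member of $\mathcal M$ is within $12\epsilon_N$ of $\mathcal U_N$. Hence $\bigcup_{N\ge k}\mathcal U_N$ is open and dense for every $k$. A generic $F$ thus belongs to $\mathcal U_N$ for infinitely many $N$. For each such $N$, the expected error is at least $\epsilon_N/3$. **q.e.d.**

Theorem 4 shows that storing the observations and processing them again does not improve the worst-case order of convergence in this model. The situation changes if the same noise sample can be evaluated at a second point. With additive noise, the difference $F_i(x)-F_i(0)$ is then observed exactly. One can estimate $F(0)$ once, to accuracy $\epsilon/(2H)$, and iterate the resulting mapping. This takes

$$O\big(nH\ln(D/\epsilon)+nH^2\sigma^2\ln(2n)/\epsilon^2\big)$$

evaluations, which saves a factor of order $H$ for small $\epsilon$.

An observed transition of a Markov decision problem can likewise be evaluated against any value function. This is why the improvements over Q-learning mentioned in Section 1 do not conflict with our bounds. Such improvements cannot follow from contraction, monotonicity, and unbiased noise alone.

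## 8 Concluding Remarks

We have determined the sample complexity of maximum-norm fixed point problems up to logarithmic factors. For contractions with $n\ge H^2$ and small $\epsilon$, we have determined it up to an absolute constant. The exact logarithmic factors in the other regimes remain open.

With $F^0=0$, the hard mappings are built from maxima and minima of affine functions, as are the dynamic programming operators of deterministic two-player games. They are in general neither convex nor concave. We do not know whether the third factor of $H$ is necessary for concave mappings, a class that contains the operators of cost-minimizing Markov decision problems.

Finally, the algorithm of Theorem 2(b) makes few queries but maintains exponentially many weights. It would be interesting to attain the same bound with a computationally efficient method.
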